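# Sharp limits to the noise-induced fixation of cooperators under institutional punishment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanctioning institutions deter defectors but are undermined by cooperators who evade their fee. In the $N$-person prisoner's dilemma, the replicator equation never lets these cooperators take over a population containing all three strategies. Ishikawa and Fontanari observed that they can nevertheless fixate in a population of size $M$ if their initial frequency vanishes like a small power of $M$. Here we determine how large this effect can be made.

We consider imitation without mutation in a well-mixed population, groups of size $N\le M^{1/4}$, and a quorum of $K_m$ punishers with $K_m/N$ bounded away from $0$ and $1$. Fines have a fixed cap that exceeds a punisher's total outlay, and offending does not become more profitable as punishers become more numerous. Over all such institutions, the largest probability that a uniformly random initial population contradicts the replicator prediction is of order $(\ln M)^{-1/(N-K_m)}$. It therefore vanishes if and only if $N=o(\ln\ln M)$, and we find its exact limit when $K_m/N$ and $N/\ln\ln M$ converge. Both results are attained through the fixation of cooperators, when their fine equals the fee they evade. For the cost-sharing institution of Ishikawa and Fontanari, the largest probability is of order $1/\ln M$, uniformly in $N$. For the parameters of their simulations, the asymptotic threshold exponent is $3/34$ rather than the fitted $0.15$.

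## 1. Introduction

A community that wants to protect a public good can pay in advance for an institution that fines free riders [1]. The institution is itself a public good, so it attracts free riders of a second kind, who cooperate in the original dilemma but leave the cost of enforcement to others. Models of pool punishment thus involve three strategies: cooperators, defectors and punishers [2].

Ishikawa and Fontanari [3] studied a version of this game with fixed fines, a minimum number of punishers, and equal sharing of costs (see [4,5] for earlier uses of these ingredients). Their replicator equation always makes the all-cooperators solution unstable. In their simulations, however, cooperators fixate when they are lightly fined and initially rare, with a threshold frequency fitted to $M^{-0.15}$. The punishers eliminate the last defector before the cooperators have had time to displace them.

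Extinction in a deep trough of a deterministic orbit is familiar in ecology and epidemiology [6,7], and abundances that are powers of $M$ have been followed rigorously over times of order $\ln M$ [8,9]. For a fixed game, the mean dynamics approximates the stochastic one over bounded times [10,11], and the effect of noise near hyperbolic saddles is well understood [12,13]. These results do not give the worst case over a class of institutions, where the saddles may be degenerate and the game may change with $M$. We know of no earlier sharp bound of this kind.

We ask three questions. How much can the effect of [3] be strengthened within that model? How much can it be strengthened by redesigning the institution? Can it occur for a nonvanishing fraction of initial conditions? Throughout, the assumptions are those of the abstract, made precise in Section 2.

Within the model of [3], a suitable fine lets the cooperators win from a fraction of initial conditions of order $1/\ln M$. No choice of their fine or of the group size does better. Over all monotone institutions the optimal order is $(\ln M)^{-1/(N-K_m)}$ (Theorem 1).

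If $K_m/N\to\zeta$ and $N/\ln\ln M\to\nu>0$, the optimal fraction tends to
$$(1-z_\nu)(1-\zeta^2/z_\nu),$$
where $z_\nu$ solves an explicit relative entropy equation (Theorem 2). For $\zeta=0.2$ and $N\gg\ln\ln M$, this gives a game in which cooperators win from 64% of the simplex, although every interior replicator orbit ends in full defection. Finally, we compute the threshold exponent in the regime simulated in [3] (Theorem 3).

Section 2 defines the institutions and the dynamics. Section 3 bounds the set of replicator orbits that are still undecided after a logarithmic time. Section 4 proves the three theorems and Section 5 discusses them. Appendix A contains the martingale estimates.

## 2. The model

The population has $X$ cooperators, $Y$ defectors and $Z$ punishers, with $X+Y+Z=M$. A player's $N-1$ partners are drawn without replacement from the rest of the population. If $I$ of them are cooperators and $K$ are punishers, she receives $(I+K)rc/(N-1)$ and pays

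- $c+a_K$ if she is a cooperator,
- $b_K$ if she is a defector,
- $c+\gamma_K$ if she is a punisher.

An *institution* is a choice of fines $a_K,b_K\in[0,\beta]$ and fees $\gamma_K\in[0,\gamma]$ such that $a_K=b_K=0$ and $\gamma_K=\gamma$ for $K<K_m$. It is *monotone* if $\gamma_K-a_K$ and $\gamma_K-b_K$ are nonincreasing in $K$. We consider only monotone institutions.

Two examples play a special role. In both, $b_K=\beta\mathbf 1_{K\ge K_m}$.

(a) The *cost-sharing institution* is that of [3]. It has $\gamma_K=\gamma\min\{1,K_m/(K+1)\}$ and $a_K=\alpha\beta\mathbf 1_{K\ge K_m}$, with $\alpha\in[0,1]$.

(b) The *restitution institution* has $\gamma_K=\gamma$ and $a_K=\gamma\mathbf 1_{K\ge K_m}$. A sanctioned cooperator pays exactly the fee she evaded.

Player $i$ adopts the strategy of player $j$ at rate $\mathbb E(f_j-f_i)_+/M$, where $f_i$ and $f_j$ are their payoffs in independently drawn groups. This is the imitation dynamics of [3,14] up to a change of clock, which does not affect fixation probabilities.

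We write $\zeta=K_m/N$ and $d=N-K_m$. We fix $c,\gamma,\zeta_0>0$, $r>1$ and $\beta$, and assume
$$\beta>c+\gamma,\qquad \zeta_0\le\zeta\le1-\zeta_0,\qquad 2\le N\le M^{1/4}.\tag{1}$$
The group size, the quorum and the institution may depend on $M$. Implied constants, and the meaning of "large $M$", depend only on the five fixed numbers and on any auxiliary constants explicitly fixed later. All payoff differences are at most $\Delta=(r+1)c+\beta$.

Starting from a point $(x,y,z)$ of the simplex means taking $X=\lfloor Mx\rfloor$ and $Y=\lfloor My\rfloor$. Areas are normalized so that the simplex has area one. For a uniformly random starting point we define:

- $\bar\Pi_C$, the probability that the cooperators fixate;
- $\mathcal E$, the probability that the replicator prediction fails.

Precisely, $1-\mathcal E$ is the probability that the replicator orbit converges to a vertex and the finite population is absorbed at that vertex.

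## 3. The replicator equation formulation

In an infinite population, $K$ is binomial with parameters $N-1$ and $z$. The payoff advantages of cooperators and defectors over punishers are
$$h(z)=\mathbb E(\gamma_K-a_K),\qquad g(z)=c+\mathbb E(\gamma_K-b_K).$$
Both are nonincreasing, as they inherit the monotonicity of their coefficients (see [15] for this viewpoint on multiplayer games).

We use the ratios $u=x/z$, $v=y/z$ and $w=u+v$, so that $z=1/(1+w)$. With $H(w)=h(z)$ and $G(w)=g(z)$, the replicator equation reads
$$\dot u=uH(w),\qquad\dot v=vG(w).\tag{2}$$
Since $H$ and $G$ are nondecreasing, this system is cooperative in the sense of Hirsch [16]. In particular, for two orbits and $\ell>0$,
$$u'\ge e^\ell u\ \text{ and }\ v'\ge e^\ell v\quad\text{hold for all }t\ge0\text{ if they hold at }t=0.\tag{3}$$
Indeed, $u'/u$ and $v'/v$ cannot decrease while both exceed one.

### 3.1. The all-defectors and all-punishers solutions

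Let $Q(z)=\mathbb P(K<K_m)$ and $S=1-Q$. Then
$$-Q'(z)=(N-1)\binom{N-2}{K_m-1}z^{K_m-1}(1-z)^{d-1}.\tag{4}$$
The definition of an institution gives
$$h\ge\gamma-2\Delta S,\qquad g-h\ge c-2\Delta S.\tag{5}$$
By Markov's inequality, $S(z)\le z/\zeta_0$. Setting $z_0=\zeta_0\min(c,\gamma)/(8\Delta)$, we obtain
$$h\ge\gamma/2\quad\text{and}\quad g-h\ge c/2\qquad\text{for }z\le2z_0.\tag{6}$$
An interior orbit that reaches $z\le z_0$ therefore stays there and converges to the all-defectors solution. Consequently no interior orbit converges to the all-cooperators solution, and $\bar\Pi_C\le\mathcal E$.

For $f\in\{h,g\}$, let $z_f=\max\{z\in[0,1]:f(z)\ge0\}$. Put $z_*=\max(z_h,z_g)\ge2z_0$, and let $f_*$ be a function attaining this maximum. In the region $z>z_*$, which may be empty, both ratios decrease and orbits converge to the all-punishers solution.

Under restitution, $h=\gamma Q$ is positive for $z<1$. Hence $u\to\infty$, and every interior orbit converges to the all-defectors solution.

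### 3.2. How weak selection can be

The next lemma says that no monotone institution is flatter than restitution.

**Lemma 1.** *For $0<z\le z_*$ we have $f_*(z)\ge\gamma[Q(z)-Q(z_*)]$. For $z>z_*$, both $h(z)$ and $g(z)$ are at most $-\gamma[Q(z_*)-Q(z)]$.*

*Proof.* For $f\in\{h,g\}$, write $f=f(0)Q+S\bar f$, where $\bar f$ is the advantage conditional on $K\ge K_m$. Binomial laws have monotone likelihood ratios, so the conditional law of $K$ increases stochastically with $z$. Thus $\bar f$ is nonincreasing. Since $f(0)\ge\gamma$, the function
$$\frac{f-\gamma}{S}=\frac{f(0)-\gamma}{S}-f(0)+\bar f$$
is nonincreasing too. Comparing with its value at $z_f$ gives, for $z\le z_f$,
$$f(z)\ge\gamma\,[1-S(z)/S(z_f)]\ge\gamma\,[S(z_f)-S(z)].$$
For $z>z_f$ we have $f(z_f)=0$, and both inequalities are reversed. The lemma follows because $z_f\le z_*$. ∎

For $0<\kappa\le\gamma$ and $m\ge1$, call an institution *$(\kappa,m)$-steep* if
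$$f_*(z)\ge\kappa(z_*-z)^m\ \text{ on }[z_0,z_*],\qquad h(z),\,g(z)\le-\kappa(z-z_*)^m\ \text{ on }(z_*,1].$$

**Lemma 2.** *Every monotone institution is $(\gamma z_0^{K_m},d)$-steep. For every $\alpha$, the cost-sharing institution is $(\kappa_1,1)$-steep, with $\kappa_1=\gamma^2\zeta_0/(4\Delta)$.*

*Proof.* Integrating (4) gives $Q(z)-Q(z')\ge z_0^{K_m}(z'-z)^d$ for $z_0\le z\le z'\le1$. The first claim follows from Lemma 1.

For cost sharing, let $K'$ be binomial with parameters $N-2$ and $z$. Keeping only the contribution of the fee, we find for $f\in\{h,g\}$
$$-f'(z)\ge\gamma(N-1)\,\mathbb E\left[\frac{K_m\mathbf 1_{K'\ge K_m-1}}{(K'+1)(K'+2)}\right]\ge\gamma\zeta S(z).$$
By (5), $S\ge\gamma/(4\Delta)$ wherever $f\le\gamma/2$, so $-f'\ge\kappa_1$ there. Integrating from $z_f$ and using $\kappa_1\le\gamma/2$ proves the second claim. ∎

### 3.3. Undecided orbits

Consider a $(\kappa,m)$-steep institution, and set
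$$T=\frac{\ln M}{10\Delta},\qquad\delta=\left(\frac{2}{z_0\kappa T}\right)^{1/m}.$$
An interior point is *D-decided* if its orbit has $z(T)\le z_0$, and *P-decided* if $z(T)\ge z_*+2\delta$. Otherwise it is *undecided*, in which case $z_0<z(t)<z_*+2\delta$ throughout $[0,T]$.

A *ray* is a set on which $\rho=u/w$ is constant, and we measure distance along it by $\ln w$. For a uniform point of the simplex, $\rho$ is uniform on $(0,1)$ and independent of $\ln w$, whose density is $2z(1-z)^2$.

**Proposition 1.** *The undecided points have area $O(\delta)$.*

*Proof.* We may assume $\delta\le z_0$. We take $f_*=h$; otherwise exchange $u$ and $v$ in what follows. Let $s=u/(1+u)$ and $s_*=1-z_*$. Since $z\le1-s$, an undecided orbit satisfies
$$\dot s=s(1-s)h(z)\ge z_0\kappa(s-s_*)^{m+1}$$
whenever $s>s_*$ and $t\le T$. Starting from $s\ge s_*+\delta$, this inequality would force blow-up within time $1/(mz_0\kappa\delta^m)\le T/2$. Therefore
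$$s(t)<s_*+\delta\qquad\text{for }t\le T/2.\tag{7}$$
The initial value of $s$ is uniform on $(0,1)$, so the area is at most $5\delta$ if $s_*\le4\delta$.

Suppose now that $s_*>4\delta$. Then (7) says that $u(t)<\bar u$, where
$$\bar u=\frac{s_*+\delta}{1-s_*-\delta}\le\frac{2s_*}{z_0}.$$
For $j\ge1$, let $\mathcal U_j$ be the set of undecided points with $e^{-j}\bar u\le u<e^{1-j}\bar u$. We claim that on each ray $\mathcal U_j$ has diameter at most
$$\ell_j=\frac{2(j+2)\delta}{s_*z_0}.$$

Otherwise, take two points of $\mathcal U_j$ on one ray at greater distance, and use primes for the one with larger $w$. By (3), $\ln w'-\ln w\ge\ell_j$ at all times. On $[0,T]$, both $1-z$ and $1-z'$ lie in $[s_*/2,1-z_0]$. On this interval the derivative of $\ln w$ with respect to $1-z$ is at most $2/(s_*z_0)$. Hence $z-z'\ge(j+2)\delta$, and so $z'\le z_*-j\delta$. It follows that
$$h(z')\ge\kappa(j\delta)^m\ge2j/T.$$
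Then $u'(T/2)\ge e^ju'(0)\ge\bar u$, contradicting (7). This proves the claim.

On $\mathcal U_j$ we have $1-z\le w=u/\rho\le e^{1-j}\bar u/\rho$. The area of $\mathcal U_j$ is therefore at most
$$\ell_j\int_0^12\min\{1,e^{1-j}\bar u/\rho\}^2\,d\rho\le4e^{1-j}\bar u\,\ell_j\le\frac{16(j+2)e^{1-j}}{z_0^2}\,\delta.$$
Summing over $j$ completes the proof. ∎

## 4. Finite populations

Write $U=X/Z$ and $V=Y/Z$. The following estimates are of a standard type [17] and are proved in Appendix A.

**Lemma 3.** *The following hold for large $M$.*

*(a) Fix $\sigma\in(0,1/2]$. With probability at least $1-M^{-\sigma/4}$,*
$$\Big|\ln\frac{U(t)}{U(0)}-\int_0^tH(U+V)\,dt'\Big|\le M^{-\sigma/4}$$
*for all $t\le(\ln M)^2$, up to and including the first time that $\min(X,Z)<M^\sigma$. The same holds for $V$, with $G$ and $Y$ in place of $H$ and $X$.*

*(b) Fix $\mu,\varepsilon>0$. The process $e^{\mu t}V(t)$, stopped when $g(Z/M)>-\mu-\varepsilon$, is a supermartingale.*

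*(c) Suppose that, on some set of states, the replicator payoff of one strategy exceeds that of every other strategy present by at least $\epsilon\ge M^{-1/4}$. The probability that its count falls $k$ below its initial value by the exit time from the set is at most $e^{-\epsilon k/(2\Delta)}$. Within the set, its count has a positive rate of increase unless it equals $0$ or $M$. The symmetric statement holds for a strategy at a disadvantage.*

Applying (c) to the defectors and the punishers in the region (6) gives, for fixed $\sigma>0$:
$$\text{if }Z\le z_0M\text{ and }Y\ge M^\sigma,\text{ the defectors fixate with probability }1-O(1/M).\tag{8}$$

### 4.1. Accuracy of the replicator prediction

**Proposition 2.** *Every $(\kappa,m)$-steep institution has $\mathcal E=O\big((\kappa\ln M)^{-1/m}\big)$.*

*Proof.* Call a point a *bulk point* if its three coordinates are at least $M^{-1/10}$. The other points have area $O(M^{-1/10})$.

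Start from a bulk point $(u,v)$, and work on the event of Lemma 3(a) for both ratios, with $\sigma=1/2$. Up to time $T$, each of $\ln U$, $\ln V$ and $\ln(U/V)$ changes by at most $\Delta T+o(1)$. All frequencies thus remain above $M^{-1/5}/2$, and the estimates of the lemma hold on all of $[0,T]$.

Let $\eta=3M^{-1/8}$, and let $(u^\pm,v^\pm)$ solve (2) from $e^{\pm\eta}(u,v)$. Then
$$u^-\le U\le u^+,\qquad v^-\le V\le v^+\qquad\text{on }[0,T].\tag{9}$$
To see this, suppose the upper bounds hold before time $t$. Monotonicity of $H$ gives, allowing for the initial rounding,
$$\ln U(t)\le\ln u+2M^{-1/8}+\int_0^tH(u^++v^+)\,dt'=\ln u^+(t)-M^{-1/8}.$$
The same holds for $V$, so by right-continuity there is no first time of failure. The lower bounds are analogous. No Lipschitz constant enters this comparison, which is why it is uniform in $N$.

Call $(u,v)$ *safe* if $e^{-\eta}(u,v)$ is D-decided or $e^{\eta}(u,v)$ is P-decided. In the first case, (8) and (9) show that the defectors fixate with probability $1-O(M^{-1/8})$.

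In the second case, (9) gives $Z(T)\ge(z_*+2\delta)M$. On the set $Z\ge(z_*+\delta)M$ the punishers have an advantage of at least $\kappa\delta^m=2/(z_0T)$. Moreover $\delta\ge2/(z_0\gamma T)$ for large $M$. By Lemma 3(c), the punishers fixate with probability $1-O(M^{-1/8})$.

In both cases, (3) shows that the replicator orbit of $(u,v)$ converges to the same vertex. Hence
$$\mathcal E\le\text{area of the unsafe points}+O(M^{-1/10}).\tag{10}$$
By (3) again, the P-decided points form an initial segment of each ray and the D-decided points a final segment. The unsafe points of a ray are thus the undecided ones and at most two intervals of length $\eta$. By Proposition 1, $\mathcal E=O(\delta+\eta+M^{-1/10})=O(\delta)$. ∎

### 4.2. Extinction of the defectors

For the lower bounds we use restitution, and cost sharing with the critical fine $\alpha\beta=\gamma\zeta$. In both cases $h(1)=0$, so $h\ge0$. Put $\mu=(\beta-c-\gamma)/4$ and $T'=(2/\mu)\ln M$. Both institutions satisfy
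$$g\le-4\mu+\beta Q.\tag{11}$$

**Lemma 4.** *Fix $\theta\in(0,1]$ and consider either of these two institutions. For a bulk point $(u,v)$, let $\bar w(t)=e^\theta(u+ve^{-\mu t})$. If*
$$G(\bar w(0))\le-3\mu\qquad\text{and}\qquad\int_0^{T'}H(\bar w(t))\,dt\le\theta/2,\tag{12}$$
*then the cooperators fixate from this point with probability $1-o(1)$, uniformly.*

*Proof.* Let $\tau$ be the first time at which $|\ln(U/u)|>\theta$ or $V>e^\theta ve^{-\mu t}$. Before $\tau$ we have $U+V\le\bar w(t)$, hence $g\le-3\mu$. By (6) this forces $Z>2z_0M$, and so $X=UZ\ge M^{4/5}$.

We show that $\mathbb P(\tau\le T')=o(1)$, working on the event of Lemma 3(a) with $\sigma=1/2$.

- By (12), $|\ln(U/u)|\le\theta/2+o(1)$ up to time $\min(\tau,T')$. So $\tau\le T'$ cannot be caused by $U$.
- Up to time $\min(\tau,T)$ all counts exceed $M^{1/2}$, as in Proposition 2, and $V\le ve^{-3\mu t+o(1)}$. So $\tau\le T$ cannot be caused by $V$.
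- If $\tau>T$ is caused by $V$, then $e^{2\mu\tau}V(\tau)\ge ve^{\mu T}$. By Lemma 3(b), this has probability $O(e^{-\mu T})$.

On the event $\tau>T'$ we have $Y(T')\le ev/M<1$. Thus $Y(T')=0$, while $X(T')\ge M^{4/5}$.

Under restitution and without defectors, no punisher ever earns more than a cooperator, so $X$ cannot decrease. Since $X>N$, it increases at a positive rate until it reaches $M$.

Under critical cost sharing, Lemma 2 and (6) give $h(z)\ge\kappa_1(1-z)$. The cooperators' advantage then exceeds $M^{-1/4}$ on the set $\{Y=0,\ X\ge M^{4/5}/2\}$, and Lemma 3(c) applies. ∎

### 4.3. The optimal order of the fixation probability

**Theorem 1.** *Under (1), there are constants $C_1,C_2>0$, independent of $N$, $K_m$ and the institution, such that the following hold for large $M$.*

*(a) Every monotone institution satisfies*
$$\bar\Pi_C\le\mathcal E\le C_2(\ln M)^{-1/(N-K_m)}.$$
*The restitution institution satisfies $\bar\Pi_C\ge C_1(\ln M)^{-1/(N-K_m)}$.*

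*(b) The cost-sharing institution satisfies $\bar\Pi_C\le\mathcal E\le C_2/\ln M$ for every $\alpha\in[0,1]$. For $\alpha\beta=\gamma\zeta$ it satisfies $\bar\Pi_C\ge C_1/\ln M$.*

*Proof.* The upper bounds follow from Lemma 2 and Proposition 2, since $K_m/d\le1/\zeta_0$ makes $(\gamma z_0^{K_m})^{-1/d}$ bounded.

For the lower bounds, note that the quorum fails exactly when at least $d$ partners are not punishers. Markov's inequality and a union bound give
$$Q\le w/\zeta_0,\qquad Q\le\binom{N-1}{d}w^d\le(ew/\zeta_0)^d.$$
Under restitution, $H=\gamma Q$. Under critical cost sharing, $\mathbb E[1/(K+1)]\le1/(Nz)$ gives $H\le\gamma\zeta(w+Q)$. Thus
$$H(w)\le\gamma(3w/\zeta_0)^m,$$
with $m=d$ in the first case and $m=1$ in the second.

Fix a small $\varepsilon>0$, take $\theta=1$, and consider the points with
$$u\le\varepsilon(\ln M)^{-1/m},\qquad v\le\varepsilon.\tag{13}$$
Since $\bar w(t)^m\le(2e\varepsilon)^m(1/\ln M+e^{-\mu t})$, we have
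$$\int_0^{T'}H(\bar w)\,dt\le\frac{3\gamma}{\mu}\left(\frac{6e\varepsilon}{\zeta_0}\right)^m.$$
Also, (11) gives $G(\bar w(0))\le-4\mu+2e\beta\varepsilon/\zeta_0$. So (12) holds for a choice of $\varepsilon$ independent of $m$.

The density of $(u,v)$ is $2z^3$, which is at least $2/27$ on the set (13). The bulk points of this set therefore have area at least
$$(2/27)\,\varepsilon^2(\ln M)^{-1/m}-O(M^{-1/10}).$$
Lemma 4 completes the proof. ∎

Since $\zeta_0N\le N-K_m\le N$, part (a) shows that $\mathcal E\to0$ uniformly over monotone institutions if and only if $N=o(\ln\ln M)$.

### 4.4. Large groups

At and beyond this group size, the optimum can be computed exactly. In this subsection $K_m/N$ converges, and $\zeta$ denotes its limit. Let
$$J(z)=\zeta\ln\frac{\zeta}{z}+(1-\zeta)\ln\frac{1-\zeta}{1-z}.$$
For $\nu\in(0,\infty]$, let $z_\nu$ be the unique solution of $J(z_\nu)=1/\nu$ in $[\zeta,1)$.

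**Theorem 2.** *Assume (1), $K_m/N\to\zeta$ and $N/\ln\ln M\to\nu\in(0,\infty]$. Then the suprema of $\bar\Pi_C$ and of $\mathcal E$ over monotone institutions both converge to*
$$\Phi=(1-z_\nu)\left(1-\frac{\zeta^2}{z_\nu}\right).$$
*The restitution institution has $\bar\Pi_C\to\Phi$. For $\nu=\infty$, the limit is $(1-\zeta)^2$.*

*Proof.* Consider the region
$$\mathcal R=\{z>\zeta,\ \ z/(x+z)>z_\nu\}.$$
For a uniform point, $z/(x+z)$ is uniform and independent of $x+z$, which has density $2t$ on $(0,1)$. The area of $\mathcal R$ is therefore $\int_{z_\nu}^1(1-\zeta^2/q^2)\,dq=\Phi$.

Stirling's formula applied to (4) gives
$$-Q'(z)=e^{-N[J(z)+o(1)]}\tag{14}$$
uniformly on compact subsets of $(0,1)$. By the Chernoff bounds, $Q(z)\to1$ for $z<\zeta$, $Q(z)\to0$ for $z>\zeta$, and $Q(z)=o(1/\ln M)$ for $z>z_\nu$.

*Lower bound.* Take restitution and fix an interior point of $\mathcal R$. Choose $\theta$ so small that
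$$\frac1{1+e^\theta(u+v)}>\zeta,\qquad\frac1{1+e^{2\theta}u}>z_\nu.$$
The first inequality gives $H(\bar w(0))\to0$ and, by (11), $G(\bar w(0))\le-3\mu$ for large $M$. After a bounded time we have $\bar w(t)\le e^{2\theta}u$, and the second inequality gives $H(\bar w(t))=o(1/\ln M)$. So (12) holds. Lemma 4 and dominated convergence yield $\liminf\bar\Pi_C\ge\Phi$.

*Upper bound.* Take any sequence of monotone institutions. It suffices to prove $\limsup\mathcal E\le\Phi$ along subsequences on which $z_*\to\hat z$ and $f_*$ is always $h$ or always $g$. We treat $f_*=h$. The other case is identical, with $x$ and $y$ exchanged in $\mathcal R$.

For fixed $z<\zeta$, (5) gives $h,g\ge\gamma/2$ on $[0,z]$ for large $M$. Hence $\hat z\ge\zeta$, and every interior point with $z<\zeta$ is eventually safe. If $\nu=\infty$, this covers almost every point outside $\mathcal R$, and (10) finishes the proof. Assume then that $\nu<\infty$.

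Suppose first that $\hat z\ge z_\nu$. Given an interior point with $z/(x+z)<z_\nu$, choose
$$\max\{\zeta,\,z/(x+z)\}<z_1<z_2<z_\nu.$$
For large $M$, Lemma 1 gives $h\ge\gamma[Q(z_1)-Q(z_2)]$ on $(0,z_1]$. By (14), this lower bound multiplied by $\ln M$ tends to infinity. Along the orbit from $e^{-\eta}(u,v)$, the inequality $z\le1/(1+u)\le z_1$ persists, so $u(T)\to\infty$. The point is thus eventually safe. Again almost every point outside $\mathcal R$ is covered, and (10) gives $\limsup\mathcal E\le\Phi$.

Suppose instead that $\zeta\le\hat z<z_\nu$, so that $\nu J(\hat z)<1$. By (14), there is a fixed $\epsilon\in(0,1)$ such that $-Q'\ge(\ln M)^{\epsilon-1}$ within distance $\epsilon$ of $z_*$, for large $M$. By Lemma 1 the institution is $(\gamma\epsilon(\ln M)^{\epsilon-1},1)$-steep. Proposition 2 then gives $\mathcal E\to0$. ∎

### 4.5. The exponent below the critical fine

We now return to the regime simulated in [3]. Here the all-punishers solution is a hyperbolic saddle, and the argument compares exponential rates in the manner of [8,9].

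**Theorem 3.** *Fix all parameters of the cost-sharing institution, with $\beta>c+\gamma$ and $\alpha\beta<\gamma\zeta$. Let $z(0)$ converge to a point of $(z_g,1)$, and let $x(0)=M^{-p+o(1)}$ with $0<p<1$. Set*
$$p_c=\frac{\gamma\zeta-\alpha\beta}{\beta-c-\gamma\zeta}.$$
*With probability tending to one, the cooperators fixate if $p>p_c$ and the defectors fixate if $p<p_c$.*

*Proof.* Put $\lambda_+=h(1)>0$ and $\lambda_-=-g(1)>0$. Then $p_c=\lambda_+/\lambda_-$, and everywhere $H\ge\lambda_+$ and $G\ge-\lambda_-$.

Let $p<p_c$, and apply Lemma 3(a) with $\sigma<\min(1/2,\,1-p,\,1-p/p_c)$. Until $Z\le z_0M$ or some count falls below $M^\sigma$,
$$U(t)\ge M^{-p+o(1)}e^{\lambda_+t},\qquad V(t)\ge M^{o(1)}e^{-\lambda_-t}.$$
Hence $Z$ falls to $z_0M$ by time $(p/\lambda_++o(1))\ln M$, and $Y\ge M^{1-p/p_c+o(1)}>M^\sigma$ until then. The defectors fixate by (8).

Let $p>p_c$. Fix $\varepsilon>0$ so small that $\lambda_++\varepsilon<p(\lambda_--3\varepsilon)$. Choose $w_1>0$ such that $H\le\lambda_++\varepsilon$ and $G\le-\lambda_-+\varepsilon$ on $[0,2w_1]$. Initially $G$ is negative and bounded away from zero. Lemma 3(a), with $\sigma<1-p$, therefore shows that $V$ falls below $\varepsilon w_1$ in bounded time, with $U$ still $M^{-p+o(1)}$.

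Restart the clock there, put $t_1=\ln M/(\lambda_--3\varepsilon)$, and stop if $U$ or $V$ exceeds $w_1$. Up to the earlier of $t_1$ and this stopping time, Lemma 3(a) gives
$$M^{-p+o(1)}\le U\le M^{-p+o(1)}e^{(\lambda_++\varepsilon)t_1}=o(1).$$
By Lemma 3(b), the stopped process $e^{(\lambda_--2\varepsilon)t}V$ is a supermartingale. So $V$ causes a stop with probability at most $\varepsilon$. The probability of reaching $t_1$ unstopped with $Y\ge1$ is $O(Me^{-(\lambda_--2\varepsilon)t_1})=o(1)$.

Once $Y=0$ and $X\ge M^\sigma$, the cooperators fixate by Lemma 3(c), because $h\ge\lambda_+$. Letting $\varepsilon\to0$ completes the proof. ∎

The simulations in [3] use $N=50$, $K_m=10$, $\alpha=0.05$, $\beta=3$, $\gamma=1.5$, $c=1$ and $z(0)=0.5>z_g$. These values give $p_c=3/34\approx0.088$. Theorem 3 confirms the prediction of [3] that cooperators fixate from $x(0)=0.2M^{-0.15}$. They also fixate from $x(0)=M^{-0.1}$, for which the scaling variable $x(0)M^{0.15}$ diverges. The value $0.15$, fitted for $M\le20000$, is therefore not the asymptotic threshold exponent.

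## 5. Discussion

Punishers need a time of order $\ln M$ to remove the last defector. Cooperators win when they erode the institution more slowly than that, so the size of the effect depends on how close to neutral the two contributing strategies can be. Lemma 1 shows that the quorum limits this neutrality, and that restitution reaches the limit.

Cost sharing with a constant fine stays far from the limit. Each player who stops paying raises the fee of those who remain, which speeds up the collapse even in very large groups. This is why the probability that the replicator prediction fails is $O(1/\ln M)$ uniformly in $N$ for the model of [3]. Under restitution, evading the fee pays only when the quorum fails, and where punishers are common this event is exponentially rare in $N$. Comparing its probability with $1/\ln M$ produces the threshold $N\asymp\ln\ln M$. Thus even groups that grow extremely slowly with the population can invalidate the deterministic prediction on a fixed part of the simplex.

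The results are asymptotic, and we have not optimized the constants in Theorem 1. The upper bounds rely on monotonicity and make no claim about institutions that lack it. The examples attaining them match the cooperators' fine to the fee paid under full compliance. Finally, as emphasized in [3], a population of cooperators remains vulnerable to reintroduced defectors, so the theorems concern fixation without mutation and not the long-term maintenance of cooperation.

## Appendix A

Here we prove Lemma 3. Let $n_A$ be the number of players of strategy $A$, and let $\pi_M^A$ be their expected payoff in the finite population. Sampling partners without replacement from the other players can be coupled with sampling with replacement from the whole population, with failure probability $O(N^2/M)$. By (1), $\pi_M^A$ therefore differs from the replicator payoff by $O(M^{-1/2})$.

Let $q_A^+$ and $q_A^-$ be the rates at which $n_A$ increases and decreases by one. Since $t_+-(-t)_+=t$ and $t_++(-t)_+=|t|$,
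$$q_A^+-q_A^-=\sum_{B\ne A}\frac{n_An_B}{M}(\pi_M^A-\pi_M^B),\qquad q_A^++q_A^-\le\Delta\frac{n_A(M-n_A)}{M}.\tag{A.1}$$
We write $\mathcal L$ for the generator and $\bar\pi_M$ for the population mean payoff.

(a) By (A.1), $\mathcal L\ln n_A=\pi_M^A-\bar\pi_M+O(1/n_A)$. Before the stopping time, this gives
$$\mathcal L\ln U=h(Z/M)+O(M^{-\sigma}).$$
The martingale parts of $\ln X$ and $\ln Z$ accumulate predictable quadratic variation at rate $O(M^{-\sigma})$. By Doob's inequality, the probability that either exceeds $M^{-\sigma/4}/4$ in absolute value by time $(\ln M)^2$ is $O(M^{-\sigma/2}\ln^2M)$. The accumulated drift error is $O(M^{-\sigma}\ln^2M)$. This proves the claim for $U$, and the proof for $V$ is the same.

(b) A second-order expansion of $Y/Z$, together with (A.1), gives
$$\mathcal LV=V\,[\,g(Z/M)+O(M^{-1/2})+O(1/Z)\,].$$
This holds for every $Y\ge0$, because $Y/Z$ is linear in $Y$. Where $g<0$ we have $Z>2z_0M$ by (6). Thus $\mathcal LV\le-\mu V$ before the stopping time, for large $M$.

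(c) For the favored strategy and large $M$, (A.1) gives
$$q_A^+-q_A^-\ge\frac{\epsilon}{2}\,\frac{n_A(M-n_A)}{M}.$$
Hence, for $0<n_A<M$, we have $q_A^+>0$ and $q_A^-/q_A^+\le1-\epsilon/(2\Delta)\le e^{-\epsilon/(2\Delta)}$. It follows that $\exp[-\epsilon n_A/(2\Delta)]$, stopped on leaving the set, is a supermartingale. Optional stopping gives the bound. For a strategy at a disadvantage, apply the same argument to $M-n_A$. ∎
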